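# Perpetual Deception in the Repeated Reach-Avoid Game with Unknown Heterogeneous Attacker Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks how often the same private speeds can be used to deceive. One Defender guards a half-plane by point capture against $n$ slower Attackers. The raid is replayed $T$ times from the same state with the same maximum speeds, and the Defender remembers everything it sees. Its loss is measured against the complete information value. If the Attackers are known to share one speed, the total loss can be kept to at most $n(2+\ln n)$, and the leading term is optimal for deterministic Defenders. Heterogeneous speeds admit no bound independent of $T$. We construct a state with three Attackers, with speeds on a curve of critical speed pairs, in which any deterministic Defender can be made to lose one capture in every raid, forever. A randomized Defender loses half a capture per raid in expectation. For a fixed state and pairwise distinct speeds, the deterministic rate is the worst possible: whatever $n$ is, the loss can be kept to $T+O(\log T)$.

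## I. Introduction

In a reach-avoid game, Attackers try to enter a target region and a Defender tries to intercept them first. Classical solutions [1] assume that all maximum speeds are known. When the speeds are private, the Attackers may gain by holding back.

Shishika et al. [2] showed this for a turret facing two Attackers whose common speed takes one of two values. Wu et al. [3] treated a simple-motion Defender of a half-plane and two Attackers with heterogeneous speeds in continuous ranges. Using critical speed pairs, they found states in which slow motion forces the Defender to guess, at no risk to the Attackers. Concealment has also been studied in linear-quadratic games [4].

These results concern a single raid. To profit from a wrong guess, however, an Attacker has to show speed that it was hiding, and a Defender that meets it again will remember. Repetition has been studied for games with private types [5], for deception in matrix games [6], and for deceptive path planning [7]. These works do not determine how long a hidden speed remains useful.

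This letter answers that question for the model of [3] with $n$ Attackers. Its contributions are as follows.

(i) *A common speed wears out.* It is worth at most $n(2+\ln n)$ captures over any number of raids. The leading term is sharp against deterministic Defenders (Theorem 1).

(ii) *Heterogeneous speeds need not wear out.* Three Attackers with speeds on a critical curve can gain, without risk, one capture in every raid against a deterministic Defender, and half a capture against a randomized one (Theorem 2). If the state may depend on the number $T$ of raids, $n$ Attackers can gain $\lfloor n/3\rfloor$ times as much (Theorem 3).

(iii) *One capture per raid is the long-run limit* for every fixed state and any number of Attackers with pairwise distinct speeds (Theorem 4). The reason is that a sufficiently small increase of such speeds lowers the complete information value by at most one (Proposition 1).

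With finitely many candidate speed vectors the total gain is bounded (Remark 1). Perpetual deception therefore needs both features of [3], heterogeneity and infinitely many possible speeds.

Several ingredients are borrowed. Parallel pursuit is classical [8], as are limits of strategies and steering by a simulated guide [9]. The benefit of postponing the choice of the next evader appears in [10]. The nested intervals in Theorem 2 are the standard obstruction to learning a threshold online [11]; the new point is that one fixed state generates all the queries. Theorem 1 treats capture counts like posted prices [12], [13].

Section II formulates the problem and Section III gives preliminaries. Section IV studies critical speeds. Section V proves the main results, and Section VI illustrates the dilemma.

*Notations.* We write $\langle\mathbf a\rangle=\mathbf a/\|\mathbf a\|$, and $\ell$ for the line $y=0$. The state $\mathbf x$ with Attacker $A_j$ deleted is $\mathbf x^{-j}$.

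## II. Problem Formulation

A Defender $D$ of maximum speed $1$ and Attackers $A_1,\dots,A_n$ of maximum speeds $\mathbf v\in(0,1)^n$ move in $\mathbb R^2$ with simple motion. The state $\mathbf x$ lists their positions. The Attackers start above $\ell$.

An *attack* is an $n$-tuple of paths $\mathbf x_{A_i}(\cdot)$ on $[0,\infty)$. It is *admissible* for $\mathbf v$ if the $i$th path is $v_i$-Lipschitz. A *strategy* maps attacks to $1$-Lipschitz paths $\mathbf x_D(\cdot)$, so that attacks agreeing on $[0,t]$ get responses agreeing on $[0,t]$. A strategy designed for given speeds halts if they are exceeded.

Attacker $A_i$ is *captured* if $\mathbf x_{A_i}(t)=\mathbf x_D(t)$ for some $t$ with $y_{A_i}\ge0$ on $[0,t]$. It *breaches* if it is not captured and enters $\{y<0\}$. These are the rules of [3], with ties on $\ell$ awarded to the Defender. Paths are formally continued after capture or breach.

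The payoff $J$ is the number of Attackers that do not breach. It equals the number captured whenever the raid terminates. The complete information value $J^*(\mathbf x,\mathbf v)$ is the largest $k$ such that some strategy captures $k$ Attackers, within a bounded time, against every admissible attack. It is nonincreasing in $\mathbf v$.

**Assumption 1.** Raids $r=1,2,\dots$ are played from the same state $\mathbf x$ with the same speeds $\mathbf v$. The Attackers know $\mathbf v$ and the Defender does not.

**Assumption 2.** The Defender recalls all earlier raids exactly.

A *policy* chooses each raid's strategy from the earlier raids. A *randomized policy* is a random choice of policy. If $J_r$ is the payoff of raid $r$, then
$$\mathrm{Loss}_T=\sum_{r=1}^T\big(J^*(\mathbf x,\mathbf v)-J_r\big).$$

Our upper bounds do not use the public lower bounds on speed assumed in [3]. Our lower bounds hold even if the Defender is told the set of candidate speed vectors. The question is how fast the Attackers can make $\mathrm{Loss}_T$ grow.

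## III. Preliminaries

For any point $\mathbf z$ and any path $\mathbf p(\cdot)$ of speed at most $1$,
$$t+\|\mathbf p(t)-\mathbf z\|\quad\text{is nondecreasing.}\tag{1}$$
Hence, to meet an Attacker on its way to $\mathbf z$, the Defender must keep this quantity at most the Attacker's arrival time until the meeting.

### A. Parallel pursuit

**Lemma 1** (cf. [8]). Let an Attacker of speed $v<1$ start at $\mathbf a$ and the Defender at $\mathbf d\ne\mathbf a$. Let $\mathcal B=\{\mathbf p:\|\mathbf p-\mathbf a\|\le v\|\mathbf p-\mathbf d\|\}$ be the Apollonius disc. A strategy that does not depend on $v$ meets the Attacker at a place and time
$$(\mathbf q,t)\in\operatorname{conv}\{(\mathbf p,\|\mathbf p-\mathbf d\|):\mathbf p\in\mathcal B\},\qquad t\le\frac{\|\mathbf a-\mathbf d\|}{1-v}.$$
The meeting is a capture if $\mathbf a$ is above $\ell$ and $\|\mathbf z-\mathbf a\|\ge v\|\mathbf z-\mathbf d\|$ for all $\mathbf z\in\ell$.

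*Proof.* Put $\rho=\|\mathbf a-\mathbf d\|$. Answer the velocity $\mathbf u$ with the unit vector $\mathbf u+\kappa(\mathbf u)\langle\mathbf a-\mathbf d\rangle$, where $\kappa(\mathbf u)\ge1-v$. The players meet when $\int\kappa\,dt=\rho$.

For constant $\mathbf u$ they meet at $\mathbf p(\mathbf u)=\mathbf a+\rho\mathbf u/\kappa(\mathbf u)\in\mathcal B$, at time $\rho/\kappa(\mathbf u)=\|\mathbf p(\mathbf u)-\mathbf d\|$. In general, $(\mathbf q,t)$ is the average of these pairs with weight $\kappa\,dt/\rho$.

Since the Attacker could stop at any moment, it stays in $\mathcal B$ until the meeting. The last hypothesis puts $\mathcal B$ in $\{y\ge0\}$. ∎

### B. Limits of strategies

**Lemma 2.** Let $(\mathbf x^m,\mathbf v^m)\to(\mathbf x,\mathbf v)$ with $\mathbf v\in(0,1]^n$. Suppose $\sigma_m$ forces $k$ captures from $\mathbf x^m$ against $\mathbf v^m$ by time $H_m$. Then some strategy ensures $J\ge k$ from $\mathbf x$ against $\mathbf v$. If all $H_m\le H$, it forces $k$ captures by time $H$.

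*Proof.* Fix a nonprincipal ultrafilter on $\mathbb N$. Given an attack, feed $\sigma_m$ the paths $\mathbf x^m_{A_i}+(v^m_i/v_i)(\mathbf x_{A_i}(t)-\mathbf x_{A_i}(0))$. The responses converge locally uniformly along the ultrafilter, and their limit is nonanticipative.

For a set of indices in the ultrafilter, the same $k$ Attackers are captured. A breach persists under small locally uniform changes of the paths, so none of these Attackers breaches in the limit. If the capture times are bounded, their limits are capture times. ∎

## IV. Critical Speed Pairs and Critical Speeds

### A. A curve of critical speed pairs

For large $L$, consider
$$\mathbf x_D=(0,0),\quad \mathbf x_{A_1}=(-L,1),\quad \mathbf x_{A_2}=(L,1),\quad \mathbf x_{A_3}=(0,1),\quad v_3=\tfrac14.\tag{2}$$
The Apollonius disc $\mathcal B$ of $A_3$ has centre $\mathbf c=(0,\frac{16}{15})$ and radius $\frac4{15}$. On it, $\frac45\le\|\mathbf q\|\le\frac43$.

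The informed Defender will capture $A_3$ and then turn left or right, depending on where $A_3$ has led it. Below, upper signs refer to $i=1$ and lower signs to $i=2$.

**Lemma 3.** For all large $L$ there are a closed interval $I$, with $0<|I|\le\frac12$, and a function $g$ on $I$ with the following properties.

(a) $g(p)\ne p$, and $\frac12(p'-p)\le g(p)-g(p')\le2(p'-p)$ for $p<p'$.

(b) Let $\mathbf v=(1/p,1/g(p),\frac14)$. After parallel pursuit of $A_3$, parallel pursuit is sure to succeed against at least one of $A_1,A_2$.

(c) For $(P_1,P_2)=(p,g(p))$ there are $\mathbf q\in\partial\mathcal B$ and $\mathbf z_1,\mathbf z_2\in\ell$ with
$$\|\mathbf q\|+\|\mathbf q-\mathbf z_i\|=P_i\|\mathbf x_{A_i}-\mathbf z_i\|.$$
Here $\mathbf z_i=(\mp L,0)+o(1)$ as $L\to\infty$, uniformly in $p$.

*Proof.* Define the convex functions
$$f_i(\mathbf q,t)=\sup_{\mathbf z\in\ell}\frac{t+\|\mathbf q-\mathbf z\|}{\|\mathbf x_{A_i}-\mathbf z\|},\qquad i=1,2.$$
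Suppose the Defender is at $\mathbf q$ at a time $t\le2$, and $f_i(\mathbf q,t)\le1/v_i$. Then $A_i$ is still above $\ell$, and $\|\mathbf z-\mathbf x_{A_i}(t)\|\ge v_i\|\mathbf z-\mathbf q\|$ for all $\mathbf z\in\ell$. By Lemma 1, it can be captured.

*1) The limit of large $L$.* Substituting $\mathbf z=(\mp L+\tan\beta,0)$ and $\omega=1/L$ gives
$$\omega f_i=\max_{|\beta|\le\pi/2}\Big\{\omega t\cos\beta+\big\|(\omega\mathbf q\pm(1,0))\cos\beta-(\omega\sin\beta,0)\big\|\Big\}.$$
At $\omega=0$ the expression in braces is $\cos\beta$, which has a unique, nondegenerate maximum at $0$. By the implicit function theorem, the maximizer and the maximum are smooth in $(\mathbf q,t,\omega)$ for bounded $(\mathbf q,t)$ and small $\omega$. The maximizer is $O(\omega)$, and the maximum is $1+\omega(t\pm q_x)+O(\omega^2)$. Thus $f_i-L\to t\pm q_x$ in $C^2$ on bounded sets.

*2) The curve.* For $\lambda\in[\frac13,\frac23]$ let
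$$\Phi_\lambda(\mathbf q)=\lambda f_1(\mathbf q,\|\mathbf q\|)+(1-\lambda)f_2(\mathbf q,\|\mathbf q\|).$$
Then $\Phi_\lambda-L$ tends to $\|\mathbf q\|+(2\lambda-1)q_x$. On $\mathcal B$, this limit has gradient of norm at least $\frac23$ and Hessian of norm at most $\frac54$. So every maximizer of $\Phi_\lambda$ on $\mathcal B$ solves
$$\mathbf q=\mathbf c+\tfrac4{15}\langle\nabla\Phi_\lambda(\mathbf q)\rangle,\tag{3}$$
and the right side has Lipschitz constant at most $\frac12+o(1)$. The maximizer $\mathbf q_\lambda$ is therefore unique, and continuous in $\lambda$.

Put $P_i(\lambda)=f_i(\mathbf q_\lambda,\|\mathbf q_\lambda\|)$. For $\lambda<\lambda'$ and $\Delta_i=P_i(\lambda')-P_i(\lambda)$, optimality gives
$$\lambda\Delta_1+(1-\lambda)\Delta_2\le0\le\lambda'\Delta_1+(1-\lambda')\Delta_2.$$
Hence $\Delta_1\ge0$ and $\frac12\Delta_1\le-\Delta_2\le2\Delta_1$. The pairs $(P_1,P_2)$ thus form the graph of a function $g$ with the slopes in (a).

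This graph is not a single point. By symmetry, $P_1(\frac23)-P_1(\frac13)=P_1(\frac23)-P_2(\frac23)$. This tends to twice the abscissa of the limiting solution of (3) at $\lambda=\frac23$. That abscissa is nonzero, because the limiting gradient has horizontal component $\frac13$ on the $y$-axis.

Take for $I$ a short subinterval that contains no fixed point of $g$. This gives (a). The point $\mathbf q_\lambda$ and the maximizing points $\mathbf z_i$ give (c).

*3) The second capture.* Let $(p,g(p))=(P_1(\lambda),P_2(\lambda))$. By Lemma 1 and convexity, $A_3$ is captured at some $(\mathbf q,t)$ with
$$\lambda f_1(\mathbf q,t)+(1-\lambda)f_2(\mathbf q,t)\le\lambda P_1+(1-\lambda)P_2.\tag{4}$$
So $f_i(\mathbf q,t)\le P_i=1/v_i$ for some $i$, which proves (b). ∎

### B. Separation of the critical speeds

**Proposition 1.** If the entries of $\mathbf v$ are pairwise distinct, then for some $\eta>0$,
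$$J^*(\mathbf x,(1+\eta)\mathbf v)\ge J^*(\mathbf x,\mathbf v)-1.$$

The proof needs no formula for $J^*$. The Defender gives up one Attacker and replaces it by an imaginary one that it steers itself. It simulates the informed strategy against this team and uses the imaginary Attacker to force a detour. A small shortcut then pays for the extra speed of all the others. The next lemma supplies the detour.

**Lemma 4.** Let $0<u<1$ and $\epsilon,\rho>0$. There are $\tau,\xi\in(0,\rho)$ with the following property. Let points $X,Y$ of maximum speed $1$ start together, at distance $\rho$ from a point $A$ of maximum speed $u$. Then $Y$ and $A$ can move, in response to the past of $X$, so that:

(a) $Y$ rests during $[0,\tau]$;

(b) $Y$ joins $A$ before time $2\rho$ and then accompanies it, however $A$ moves;

(c) whenever $\|X-A\|\le\xi$, the rest is over and $\|X-Y\|\le\epsilon\tau$.

*Proof.* Scale to $\rho=1$. Let $\varphi=\arctan(u/2)$ and $c=\cos\varphi$. Choose $M\ge1$ with $3c^M\le\epsilon$, and put $\tau=2^{-M-1}$ and $\xi=c^M\tau/2$. Both $Y$ and $A$ rest until time $\tau$. They then make steps $m=0,1,\dots$.

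Step $m$ starts with $A-Y=(c/2)^m\mathbf n_m$, where $\mathbf n_m$ is a unit vector. Of the two rotations of $\mathbf n_m$ by $\pm\varphi$, let $\mathbf n_{m+1}$ be one that minimizes the inner product with $X-Y$. Their average is $c\mathbf n_m$, so
$$(X-Y)\cdot\mathbf n_{m+1}\le c\,(X-Y)\cdot\mathbf n_m.$$
For time $(c/2)^{m+1}$, the point $Y$ moves with velocity $\mathbf n_{m+1}$, while $A$ moves perpendicularly onto the line of $Y$'s motion. The distance $A$ must cover is $(c/2)^m\sin\varphi=u(c/2)^{m+1}$. The step ends with $A-Y=(c/2)^{m+1}\mathbf n_{m+1}$. The durations sum to less than $1$, which gives (b).

During step $m$, the quantity $(X-Y)\cdot\mathbf n_{m+1}$ cannot increase. By induction it is at most $c^{m+1}\tau$. Also $(A-Y)\cdot\mathbf n_{m+1}\ge(c/2)^{m+1}$. For $m<M$ it follows that
$$\|A-X\|\ge c^{m+1}(2^{-m-1}-\tau)\ge c^M\tau>\xi.$$
During the rest, $\|A-X\|\ge1-\tau>\xi$. From step $M$ on, $\|A-Y\|\le(c/2)^M=2c^M\tau$. This gives (c). ∎

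The imaginary Attacker must be one that the Defender cannot leave for later.

**Definition 1.** $A_i$ is *urgent* if there are a point $\mathbf z$ strictly below $\ell$ and a time $d>\|\mathbf x_{A_i}-\mathbf z\|/v_i$ such that no other Attacker can be at a point $\mathbf p\in\ell$ at a time $t$ with $t+\|\mathbf p-\mathbf z\|\le d$.

**Lemma 5.** If all Attackers are above $\ell$ and have distinct speeds, one of them is urgent.

*Proof.* Let $t_0=\min_jy_{A_j}/v_j$, and let $A_i$ be the fastest minimizer. For $t_1$ slightly above $t_0$, put $w=\sqrt{t_1^2-t_0^2}$. Then $A_i$ can reach $\mathbf z'=(x_{A_i}+v_iw,0)$ at time $t_1$.

Only minimizers can reach $\ell$ by time $t_1$. If a minimizer $A_j\neq A_i$ is at $\mathbf p\in\ell$ at a time $t\le t_1$, then $t\ge t_0$ and
$$\|\mathbf p-\mathbf z'\|\ge|x_{A_i}+v_iw-x_{A_j}|-v_jw.$$
The right side equals $(v_i-v_j)w$ if $x_{A_j}=x_{A_i}$, and otherwise has a positive limit as $t_1\to t_0$. Since $t_1-t_0=o(w)$, it exceeds $t_1-t_0$ when $t_1$ is close to $t_0$.

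Thus $t+\|\mathbf p-\mathbf z'\|>t_1$ whenever another Attacker is on $\ell$. By compactness the gap is bounded away from zero. Take $\mathbf z$ slightly below $\mathbf z'$ and $d$ slightly above $\|\mathbf x_{A_i}-\mathbf z\|/v_i$. ∎

For the rest of this section, fix distinct speeds $\mathbf v$ and a time $H$. We consider states of any subteam, and allow Attackers on or below $\ell$. A state is *regular* if no Attacker shares a point of $\ell$ with the Defender.

Let $\mathcal W_k$ be the set of states from which $k$ captures can be forced by time $H$. It is closed by Lemma 2.

Write $\mathbf x\in\mathcal R_k$ if there are $\eta>0$ and $H'$ such that $k$ captures can be forced by time $H'$, against $(1+\eta)\mathbf v$, from every state within $\eta$ of $\mathbf x$. By a finite cover, one pair $(\eta,H')$ serves a whole compact subset of $\mathcal R_k$.

When constructing a strategy, we may assume that an Attacker that touches $\ell$ continues straight down, because the Defender can pretend that it does. The current state then records who has breached. We use three facts.

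- **(F1)** If $\mathbf x\in\mathcal W_k$, then $\mathbf x^{-j}\in\mathcal W_{k-1}$. If moreover $A_j$ has a path on which it cannot be captured, then $\mathbf x^{-j}\in\mathcal W_k$. To see this, feed the strategy an imaginary path for $A_j$.
- **(F2)** If $\mathbf x^{-j}\in\mathcal R_k$, then $\mathbf x\in\mathcal R_k$.
- **(F3)** If $A_j$ is at the Defender's position above $\ell$ and $\mathbf x^{-j}\in\mathcal R_{k-1}$, then $\mathbf x\in\mathcal R_k$. Indeed, from nearby states Lemma 1 captures $A_j$ in an arbitrarily short time.

**Lemma 6.** Let $\mathbf x\in\mathcal W_k$ be regular.

(A) Then $\mathbf x\in\mathcal R_{k-1}$.

(B) If $A_i$ is urgent and $\mathbf x_{A_i}\ne\mathbf x_D$, then $\mathbf x^{-i}\in\mathcal R_{k-1}$.

*Proof.* We prove both statements by induction on the number $n$ of Attackers. They are trivial if $n=0$ or $k\le1$.

Statement (A) follows from (B) and the induction hypothesis. An Attacker on or below $\ell$ can avoid capture, and is removed by (F1) and (F2). An Attacker at the Defender's position above $\ell$ is removed by (F1) and (F3). If there are none of either kind, use Lemma 5, (B) and (F2).

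We prove (B), with $\mathbf z,d$ as in Definition 1. As above, we may assume that the other Attackers start above $\ell$. By (1), each of them is then above $\ell$ whenever it is in the cone
$$\Gamma=\{(\mathbf p,t):t+\|\mathbf p-\mathbf z\|\le d\}.$$
If $\|\mathbf x_D-\mathbf z\|\ge d$, then $A_i$ can run safely to $\mathbf z$, and (F1) and (A) for the smaller team finish the proof. So assume $\|\mathbf x_D-\mathbf z\|<d$.

*1) Constants.* Put $v_-=\min v_j$ and $v_+=(1+\max v_j)/2$. Define
$$C_0=0,\qquad C_{m+1}=C_m+\frac{1+4C_m}{1-v_+},\qquad \epsilon=\frac{v_-}{6(C_n+1)}.$$
Choose $\rho>0$ with $2\rho<\|\mathbf x_{A_i}-\mathbf x_D\|$ and $\|\mathbf x_{A_i}-\mathbf z\|/v_i+5\rho\le d$. Take $\tau,\xi$ from Lemma 4 with $u=v_i$.

Let $s\in(0,1)$ be small; it is fixed in step 4. Put $\theta=s\tau/3$ and $h=v_-\theta$. Finally, choose $\eta\in(0,\theta]$ with $\eta(1+H)\le s\epsilon\tau$ and $(1+\eta)\max v_j\le v_+$.

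The real game starts within $\eta$ of $\mathbf x^{-i}$. Its Attackers follow paths $\mathbf a_j(\cdot)$, $j\ne i$, admissible for $(1+\eta)\mathbf v$.

*2) The simulation.* Let $\sigma$ witness $\mathbf x\in\mathcal W_k$. The Defender simulates a game from $\mathbf x$ whose clock is ahead of the real one by $\theta$. Let $X$ be the simulated Defender, which follows $\sigma$.

For $j\ne i$, the simulated $A_j$ descends by $h$ during $[0,\theta]$ and then follows
$$\tilde{\mathbf a}_j(\theta+t)=\mathbf x_{A_j}-(0,h)+\frac{\mathbf a_j(t)-\mathbf a_j(0)}{1+\eta}.$$
This path is admissible for $v_j$, and
$$\|\mathbf a_j(t)-\tilde{\mathbf a}_j(\theta+t)-(0,h)\|\le s\epsilon\tau\qquad(t\le H).\tag{5}$$

The simulated $A_i$, with path $\tilde{\mathbf a}_i$, runs straight toward $\mathbf z$ at full speed. When $X$ first comes within $\rho$ of it, it performs the manoeuvre of Lemma 4 and then resumes its run. The auxiliary point $Y$ equals $X$ before the manoeuvre, which begins after time $\theta$ if at all. Since the manoeuvre lasts less than $2\rho$,
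$$t+\|\tilde{\mathbf a}_i(t)-\mathbf z\|/v_i\le d-\rho\tag{6}$$
until $A_i$ reaches $\mathbf z$.

Let $t^*$ be the first simulated time at which one of the following occurs.

- **(E1)** $t+\|X-\mathbf z\|=d$, or the simulated $A_i$ is at $\mathbf z$.
- **(E2)** $X$ meets a simulated $A_j$ with $j\ne i$.
- **(E3)** $\|X-\tilde{\mathbf a}_i\|=\xi$.

No capture precedes $t^*$. Hence $t^*\le H$, and the simulated state $\mathbf x'$ at $t^*$ lies in $\mathcal W_k$.

*3) The real path.* Until simulated time $t^*$, the real Defender follows
$$(1-s)X(\theta+t)+sY(\theta+t)+(0,h)+\mathbf e(t).\tag{7}$$
The vector $\mathbf e(0)$ is fixed by the real starting position, so $\|\mathbf e(0)\|\le\eta+\theta+h\le s\tau$. It is held constant, except that it shrinks linearly to zero during the rest of $Y$. The speed of (7) is therefore always at most $(1-s)+s=1$.

At real time $\max(t^*-\theta,0)$, the real state is within $O(s)$ of $(\mathbf x')^{-i}$. The implied constant does not depend on $s$ or $\eta$.

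*4) Endings (E1) and (E2).* Consider all states $\mathbf x'\in\mathcal W_k$ that are reachable from $\mathbf x$ at some time $t$ and satisfy, at that time,

- $(X,t)\in\Gamma$,
- inequality (6) and $\|X-\tilde{\mathbf a}_i\|\ge\xi$,
- (E1) or (E2).

They form a compact set $\mathcal K$ that does not depend on $s$ or $\eta$. Each is regular, and in each $A_i$ is urgent with data $(\mathbf z,d-t)$.

In case (E1), $A_i$ can avoid capture, by (1) and (6). So (F1) and (A) for the smaller team give $(\mathbf x')^{-i}\in\mathcal R_{k-1}$.

In case (E2), $(\mathbf x')^{-j}\in\mathcal W_{k-1}$. Statement (B) for this smaller team, followed by (F3), again gives $(\mathbf x')^{-i}\in\mathcal R_{k-1}$.

One neighbourhood size, speed margin and time bound serve all of $\mathcal K$. For sufficiently small $s$, the real Defender can therefore force $k-1$ captures after either ending.

*5) Ending (E3).* By Lemma 4(c), $\mathbf e=0$ and the real Defender is within $s\epsilon\tau$ of $X+(0,h)$. The simulation continues, and $X$ captures at least $k-1$ Attackers other than $A_i$ by time $H$.

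From now on the real Defender copies the velocity of $X$. After each such simulated capture, it breaks off to chase the real Attacker by Lemma 1. Pending chases are made in order.

Put $\zeta=2s\epsilon\tau$. Suppose the first $m$ chases take total time at most $C_m\zeta$. They add at most $2C_m\zeta$ to the offset from $X$, and delay the next chase by at most $C_m\zeta$. By (5), the next chase starts at distance at most $(1+4C_m)\zeta$. So the first $m+1$ chases take at most $C_{m+1}\zeta$.

Each real meeting thus occurs within $C_n\zeta$ of the simulated capture. Until then, by (5), the real Attacker has height at least $h-(C_n+1)\zeta=0$. All these meetings are captures. ∎

*Proof of Proposition 1.* The initial state is regular. Apply Lemma 6(A) with $k=J^*(\mathbf x,\mathbf v)$ and $H$ large enough. ∎

## V. Main Results

### A. Attackers with a common speed

**Theorem 1.** Suppose the Defender knows that all Attackers have the same maximum speed.

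(a) For every state, some deterministic policy has $\mathrm{Loss}_T\le n(2+\ln n)$ for all speeds, admissible attacks and $T$.

(b) There are states in which, for $T\ge n$, every deterministic policy can be made to lose $(1-o(1))\,n\ln n$, as $n\to\infty$.

*Proof.* (a) Let $U$ initially be the largest value of $J^*$ over all common speeds. For $1\le k\le U$, apply Lemma 2 at the supremum of the speeds with $J^*\ge k$. This gives a single strategy $\sigma_k$ that ensures $J\ge k$ whenever $J^*\ge k$. For $k\le0$, let $\sigma_k$ be arbitrary.

A raid played with $\sigma_k$ is a *success* if $J\ge k$, and a *failure* otherwise. Use $k=0$ in the first raid. After $N\ge1$ successes, use
$$k=U-\lfloor n/N\rfloor.$$
After a failure, set $U=k-1$. Then $J^*\le U$ at all times. If there have been $F$ failures, the loss is at most
$$\Psi=nF+\sum_{\text{successes }r}(U-k_r).$$

A failure changes $\Psi$ by $n-N(\lfloor n/N\rfloor+1)<0$. A success adds $\lfloor n/N\rfloor$ and increases $N$. Hence $\Psi\le n+\sum_{N\le n}n/N\le n(2+\ln n)$.

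(b) Put $\gamma=1/\ln n$, $m=\lfloor\gamma n\rfloor$, $c=n-2m$ and $L=10m^2$. Place the Defender at the origin, $m$ scouts at $(-j,2m\epsilon/L)$ for $j=1,\dots,m$, and a group of $n-m$ Attackers at $(L,\epsilon)$. The candidate speeds are
$$u_\theta=\epsilon/(L+2\theta+1),\qquad\theta=0,\dots,m.$$

A vertical descent takes a scout between $2m$ and $3m$, and takes the group $L+2\theta+1$. In that time nobody but the Defender moves more than $\epsilon$. For small $\epsilon$, an informed Defender can capture the nearest $\theta$ scouts and then the whole group by time $L+2\theta+\frac12$. So $J^*\ge n-m+\theta$.

The Attackers keep a number $U$, initially $m$. In each raid they descend at speed $u_U$ until time $3m$, and count the number $k$ of captured scouts. They then *accept* or *reject*.

To accept, they continue unchanged, and $J\le n-m+k$. To reject, they replace $U$ by $U'=\min(U,k-1)$, and the group continues at speed $u_{U'}$. It then reaches $\ell$ by time
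$$L+2U'+1+6m^2/L<L+2k.$$
The Defender has visited $x\le-k$, so it is too late, and $J\le m$.

Let the true speed be $u_\theta$, where $\theta$ is the final value of $U$. All the attacks are then admissible. With $F$ rejections, the loss is at least
$$\Psi=cF+\sum_{\text{accepted }r}(U-k_r).$$

After $N$ acceptances, the Attackers reject exactly when $U-k<a_N$. Here
$$a_N=\left\lfloor\frac{(1-\gamma)c}{N+\gamma^{-4}}\right\rfloor$$
until $\lceil\gamma^{-2}\rceil$ rejections have occurred, and $a_N=0$ afterwards. A rejection lowers $U$ by at most $a_N$. The total decrease is at most $\lceil\gamma^{-2}\rceil\gamma^4n<m$ for large $n$, so $U$ stays nonnegative.

An acceptance adds at least $a_N$ to $\Psi$, and a rejection adds at least $c-Na_N\ge\gamma c$. If $\lceil\gamma^{-2}\rceil$ rejections occur, then $\Psi\ge c\ln n$. Otherwise at least $n/2$ raids are accepted, and $\Psi\ge(1-\gamma)c\ln(n\gamma^4/2)-n$. Both bounds are $(1-o(1))n\ln n$. ∎

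### B. Deceptive strategy of heterogeneous Attackers

Return to the state (2), with $L$ large. The secret is a sequence $b=(b_1,b_2,\dots)$ of digits in $\{1,2\}$. Put $I_1=I$. Let $I_{r+1}$ be the closed left third of $I_r$ if $b_r=1$, and the closed right third if $b_r=2$. These intervals have one common point $p$. The true speeds are
$$\mathbf v(b)=\big(1/p,\ 1/g(p),\ \tfrac14\big),$$
and they are pairwise distinct.

In raid $r$, let $P_1$ be the midpoint of $I_r$, let $P_2=g(P_1)$, and let $\delta_r=|I_r|/6$. Take $\mathbf q,\mathbf z_1,\mathbf z_2$ from Lemma 3(c). The attack is as follows.

1. $A_3$ runs straight to $\mathbf q$ and then straight down, at speed $\frac14$.
2. For $i=1,2$, $A_i$ runs straight through $\mathbf z_i$ at speed $1/(P_i+7\delta_r)$.
3. At time $3$, the Attacker with index $i=b_r$ raises its speed to $1/(P_i-\delta_r/4)$.

The attack depends only on $b_1,\dots,b_r$. Until time $3$ it does not depend on $b_r$.

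It is admissible for $\mathbf v(b)$. By Lemma 3(a), $p\le P_1+3\delta_r$ and $g(p)\le P_2+6\delta_r$. Moreover, $p\le P_1-\delta_r$ if $b_r=1$, and $g(p)\le P_2-\delta_r/2$ if $b_r=2$. In fact,
$$\text{the attack stays admissible if }1/v_1\text{ and }1/v_2\text{ increase by at most }\delta_r/4.\tag{8}$$

### C. The perpetual dilemma

**Theorem 2.** In the state (2), with $L$ large, $J^*(\mathbf x,\mathbf v(b))=2$ for every $b$. The attacks above always give $J_r\le2$, so they carry no risk.

(a) For every deterministic policy there is a single $b$ with $J_r\le1$ for all $r$. Hence $\mathrm{Loss}_T\ge T$ for all $T$.

(b) If the digits are independent fair coins, every randomized policy has $\mathbb EJ_r\le\frac32$ for all $r$. Hence $\mathbb E\,\mathrm{Loss}_T\ge T/2$.

Against these speeds, a Defender with no memory already guarantees $1$ deterministically and $\frac32$ in expectation.

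*Proof.* Fix a raid and write $\delta=\delta_r\le\frac1{12}$. Put
$$d_i=\|\mathbf x_{A_i}-\mathbf z_i\|,\qquad E_i=P_id_i=\|\mathbf q\|+\|\mathbf q-\mathbf z_i\|.$$
By Lemma 3(c), $d_i=1+o(1)$ and $E_i=L+\|\mathbf q\|\pm q_x+o(1)$. For large $L$, therefore,
$$P_i>87,\qquad E_1+E_2\le2L+3,\qquad\|\mathbf z_1-\mathbf z_2\|>2L-1.$$

Without speeding up, $A_i$ reaches $\mathbf z_i$ at time $E_i+7\delta d_i\le E_i+1$. If it speeds up, then since $d_i\ge1$ it arrives at time
$$E_i-\frac{\delta d_i}4+\frac{87\,\delta}{4(P_i+7\delta)}<E_i.\tag{9}$$

Neither $A_1$ nor $A_2$ can be met before time $7$. By then, $A_3$ has been captured or has breached. Call side $i$ *open* if
$$3+\|\mathbf x_D(3)-\mathbf z_i\|\le E_i+1.$$
By (1), $A_i$ can be captured only if side $i$ is open. If both sides were open, adding the inequalities would give $6+\|\mathbf z_1-\mathbf z_2\|\le2L+5$, which is false. So at most one side is open, and $J_r\le2$. With Lemma 3(b), this gives $J^*=2$.

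Since $\mathbf q\in\partial\mathcal B$, the Attacker $A_3$ reaches $\mathbf q$ at time $\|\mathbf q\|$. It cannot be met earlier, or the faster Defender could reach $\mathbf q$ before time $\|\mathbf q\|$. Apply (1) first to $A_3$ and then to the Defender. From the capture of $A_3$ onward,
$$t+\|\mathbf x_D(t)-\mathbf z_i\|\ge E_i.$$
By (9), the Defender cannot capture both $A_3$ and $A_{b_r}$.

Consequently, $J_r=2$ requires an open side different from $b_r$. The open side is determined by the policy and by $b_1,\dots,b_{r-1}$. For (a), choose each $b_r$ to be the open side, if there is one. For (b), the coin $b_r$ is independent of the open side, so $J_r=2$ has probability at most $\frac12$.

Finally, parallel pursuit of $A_3$ guarantees one capture. Tossing a coin afterwards to choose a side gives a second capture with probability at least $\frac12$, by Lemma 3(b). ∎

The example extends to every $n\ge3$ by adding Attackers that start close to $\ell$, far from the Defender, and breach at once. For a given horizon, the extra Attackers can do more.

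**Theorem 3.** For all $n\ge3$ and $T$, there is a state in which every deterministic policy can be made to lose $\lfloor n/3\rfloor T$, and every randomized policy half as much in expectation. Since $\mathrm{Loss}_T\le nT$, the worst-case loss is $\Theta(nT)$.

*Proof.* Take $m=\lfloor n/3\rfloor$ copies of the Attackers in (2), dilated about the origin by $1,\Lambda,\dots,\Lambda^{m-1}$. Any remaining Attackers breach at once. Each copy has its own digits, and uses the attack of Section V-B dilated in space and time. In each copy, increase $1/v_1$ and $1/v_2$ by $\delta_T/4$. By (8), the first $T$ attacks remain admissible.

An informed Defender treats the copies in increasing order of size, returning to the origin after each. In its own units, a copy takes a time bounded independently of $\Lambda$. So the Defender starts the next copy with delay $O(1/\Lambda)$ in that copy's units.

The Apollonius disc and the functions $f_i$ vary continuously. Hence (4) holds up to an error that tends to zero as $\Lambda\to\infty$, uniformly over attacks and digits. Once this error is below $\delta_T/4$, the Defender makes two captures in each copy. Thus $J^*\ge2m$.

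The proof of Theorem 2 applies to each copy, because it holds for any Defender path from the origin. The open side of copy $j$ is fixed at time $3\Lambda^j$. It depends only on the policy, on earlier raids, and on the current digits of smaller copies. Choose the digits in this order against a deterministic policy, and independently at random against a randomized one. ∎

### D. The limit of perpetual deception

**Theorem 4.** For every $n$ and every state $\mathbf x$, there is one deterministic policy with the following property. For every $\mathbf v$ with pairwise distinct entries, there is a constant $C(\mathbf x,\mathbf v)$ such that all admissible attacks give
$$\mathrm{Loss}_T\le T+n\ln T+C(\mathbf x,\mathbf v)\qquad\text{for all }T.$$
For no $n\ge3$ can the coefficient of $T$ be lowered in all states.

*Proof.* List the rational vectors in $(0,1)^n$ as $\mathbf w^1,\mathbf w^2,\dots$. In raid $r$, consider those $\mathbf w^l$ with $l\le\ln r$ that have not been discarded. Choose one with the largest $J^*(\mathbf x,\mathbf w^l)$ and play its informed strategy. Discard it if $J_r<J^*(\mathbf x,\mathbf w^l)$. If none is available, play arbitrarily.

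By Proposition 1, some $\mathbf w^l\ge\mathbf v$ has $J^*(\mathbf x,\mathbf w^l)\ge J^*(\mathbf x,\mathbf v)-1$. This vector is never discarded. From raid $e^l$ on, each raid therefore discards a vector or loses at most one. At most $\ln T$ vectors are discarded, so the bound holds with $C=ne^l$.

The last assertion follows from Theorem 2(a). ∎

**Remark 1.** If $\mathbf v$ is known to lie in a set of $K$ vectors, applying the discarding rule to that whole set gives $\mathrm{Loss}_T\le n(K-1)$.

**Remark 2.** If $J^*(\mathbf x,(1+\eta)\mathbf v)=J^*(\mathbf x,\mathbf v)$ for some $\eta>0$, the proof of Theorem 4 gives the same bound without the term $T$. This covers all but at most $n$ points on each ray of speed vectors. Deception at a positive long-run rate therefore requires exactly critical speeds.

## VI. Illustration of the Dilemma

For large $L$, the curve of Lemma 3 is approximately
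$$(1/v_1,\,1/v_2)=(L+\|\mathbf q\|+q_x,\ L+\|\mathbf q\|-q_x),$$
with $\mathbf q$ near the top of $\partial\mathcal B$. By choosing $\mathbf q$, the Attacker $A_3$ picks a point of this curve. The Defender must then guess on which side of that point the true speeds lie. Its best possible payoffs in each raid are:

| Defender's choice | $b_r=1$ | $b_r=2$ |
|---|---|---|
| $A_3$, then $A_1$ | 1 | 2 |
| $A_3$, then $A_2$ | 2 | 1 |
| Give up $A_3$ | 1 | 1 |

After $r$ raids, the Defender knows the speeds to within $O(3^{-r})$, yet it faces the same table. The last row shows the sacrifice of one Attacker that Proposition 1 provides in general.

The effect degrades slowly away from the curve. Suppose $1/v_1$ and $1/v_2$ exceed the values for some $\mathbf v(b)$ by at most $\epsilon$. By (8), the deception still works for $\log_3(1/\epsilon)-O(1)$ raids.

## VII. Conclusion

Under repetition, a common private speed is worth at most $n(2+\ln n)$ captures in total. Heterogeneous speeds on a critical curve can be worth one capture in every raid against a deterministic Defender. For a fixed state and pairwise distinct speeds, no team can exceed that long-run rate against the policy of Theorem 4.

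Three questions are not settled here. The construction uses three Attackers and leaves the case of two open. Proposition 1 does not cover repeated speeds. For randomized Defenders and distinct speeds, the worst long-run rate is only shown to lie between $\frac12$ and $1$.
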